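# Exact In- and Out-of-Distribution Unlearning at a Cost Proportional to the Forget Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deletion request that concerns a small fraction of the training data should cost a small fraction of a training run. For smooth strongly convex losses, known certified methods fall short of this: they revisit the retained data, or they pay a factor of the model dimension. We give a training algorithm from which any $f$ of the $n$ samples can be unlearned *exactly*, at excess risk $\alpha$, with $O\big(\frac{f}{n\alpha}\log^3\frac{en}{f}\big)$ gradient evaluations in expectation, for $f\le n/2$. The bound depends neither on the dimension nor on the forgotten samples, which may be arbitrarily corrupted. At the statistical accuracy $\alpha\asymp1/n$, it lowers the unlearning time of Allouah, Kazdan, Guerraoui and Koyejo (2025) from $\widetilde O(nd)$ to $\widetilde O(fd)$ and replaces their approximate certificate by an exact one. We also prove a lower bound. In high dimension and with near-linear memory, our cost is optimal up to logarithmic factors, even among approximate unlearning methods.

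## 1 Introduction

Models are trained on data that may later have to be withdrawn, either because its owners ask for it or because it turns out to be corrupted. Retraining after each request is correct but expensive. Machine unlearning (Cao and Yang, 2015) looks for cheaper updates that provably have the same effect.

Allouah et al. (2025) studied the cost of such updates for smooth strongly convex losses in dimension $d$. They observed that a single outlier can make fine-tuning arbitrarily slow, and they removed this weakness by training with trimmed gradients. Their main result (their Theorem 2) unlearns $f$ arbitrary samples, with Rényi budget $\varepsilon$ and excess empirical risk $\alpha$, in time

$$O\Big(nd\,\log\Big(1+\frac{d}{\varepsilon}\cdot\frac{f}{n}\cdot\frac{\mathcal E(\mathcal S_r)}{\alpha}\Big)\Big).\tag{1}$$

Here $\mathcal E(\mathcal S_r)$ is the gradient variance at the minimizer on the retain set. The result requires $f\le n/3$ and $f=O(n/\kappa)$, where $\kappa$ is the condition number. Their method makes full passes over the retain set even when $f=1$. They leave open how many deletions are possible when computation, utility and unlearning budgets are all fixed.

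**Contributions.** Our main result, Theorem 1, gives exact unlearning for every $f<n$. For $f\le n/2$, and with the dependence on curvature constants suppressed as in (1), its expected unlearning time is

$$O\Big(nd\,\log\Big(1+\frac{\log^3(en/f)}{n}\cdot\frac{f}{n}\cdot\frac{\mathcal E(\mathcal S_r)}{\alpha}\Big)\Big),\tag{2}$$

plus $O(f+d)$ to read the request and write the output. Thus the factor $d/\varepsilon\ge1$ in (1) becomes roughly $1/n$. We derive population guarantees for in- and out-of-distribution forget data (Corollary 1). For smooth convex losses, we remove the factor $\sqrt d$ from the exact unlearning bound of Ullah and Arora (2023) (Corollary 2). Finally, we prove a trade-off between memory and data access that applies to all unlearning algorithms (Theorem 2). With it we answer the open question above, up to logarithmic factors, in high dimension and with near-linear memory (Corollary 3).

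These gains have three costs relative to (1). The running time is an expectation, for requests that do not depend on the algorithm's coins. The algorithm takes an upper bound on $\mathcal E(\mathcal S_r)$ as input. It also stores logarithmically many vectors and a table of sampled indices, rather than a constant number of vectors.

### 1.1 Related Work

Approximate unlearning, introduced by Ginart et al. (2019), asks that the updated and retrained models be close in distribution. Exact unlearning asks that the two distributions coincide.

**Certified unlearning.** Most approximate methods optimize on the retain set and add noise. They use gradient steps (Neel et al., 2021; Allouah et al., 2025) or second-order steps (Sekhari et al., 2021; Doikov and Koloskova, 2026). Regehr et al. (2026) determined the optimal utility up to a condition-number factor, with an algorithm that makes $\widetilde O(\kappa n)$ gradient evaluations per request. The best first-order bound we know is that of Van Waerebeke et al. (2026). For Lipschitz losses and a fixed unlearning budget, they use $\widetilde O\big(d(f/n)^2/\alpha\big)$ evaluations. Ignoring logarithms, our bound is smaller when $d>n/f$ and theirs is smaller otherwise. Ours is exact and needs no Lipschitz assumption.

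**Exact unlearning.** Sharding (Bourtoule et al., 2021) is exact but comes without general accuracy guarantees. Ullah et al. (2021) and Ullah and Arora (2023) obtain exact unlearning for convex losses by coupling noisy training runs. The latter is the closest work to ours, since it also stores sums of gradient differences. It uses noise to keep the iterates unchanged with high probability, and this is the source of its dependence on $d$. We add no noise. We let the iterates change, and arrange that those likely to change are cheap to repair.

**Lower bounds.** Existing lower bounds concern utility (Huang and Canonne, 2023; Regehr et al., 2026), first-order methods that do not use the forget set (Van Waerebeke et al., 2025), or memory when the retain set is unavailable (Cherapanamjeri et al., 2025; Radić et al., 2026). Theorem 2 allows arbitrary training, an arbitrary stored state, and adaptive access to both retained and forgotten samples.

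**Origins of the techniques.** Our inner loop is proximal SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014), run with an estimated anchor gradient as in Frostig et al. (2015). Telescoping estimators come from multilevel Monte Carlo (Giles, 2008) and from recursive and nested variance reduction (Nguyen et al., 2017; Zhou et al., 2018). Patching stored sums goes back to Cao and Yang (2015). Resampling deleted draws appears in Neel et al. (2021) and Ullah et al. (2021). The lower bound starts from the fingerprinting lemma (Bun et al., 2017), which Attias et al. (2024) used to prove that accurate learners memorize. To our knowledge, the use of a multilevel schedule to bound deletion cost, and the resulting upper and lower bounds, are new.

## 2 Problem Statement

Let $\Theta\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$. The setting of Allouah et al. (2025) is $\Theta=\mathbb R^d$. Unless stated otherwise, every loss $\ell(\cdot;z)$, $z\in\mathcal Z$, is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, and $\kappa=L/\mu$. For a distribution $P$ on $\mathcal Z$, write

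$$\mathcal L_P(\theta)=\mathbb E_{z\sim P}\,\ell(\theta;z),\qquad \theta^\star_P=\arg\min_{\Theta}\mathcal L_P,\qquad \delta_P(\theta)=\mathcal L_P(\theta)-\mathcal L_P(\theta_P^\star),$$

$$\mathcal E(P)=\mathbb E_{z\sim P}\|\nabla\ell(\theta_P^\star;z)-\nabla\mathcal L_P(\theta^\star_P)\|^2 .$$

We identify a dataset with its empirical distribution. For $\Theta=\mathbb R^d$, the quantity $\mathcal E$ is then the interpolation error in (1).

A training procedure $\mathcal A$ maps $\mathcal S=(z_1,\dots,z_n)$ to a model and a stored state. A request is a set $F\subset[n]$ of $f$ indices, and the retain set is $\mathcal S_r=(z_i)_{i\notin F}$. An unlearning procedure $\mathcal U$ receives $F$ and the state, and may access the samples before they are erased.

**Definition 1 (unlearning).** The pair $(\mathcal U,\mathcal A)$ achieves *$(q,\varepsilon)$-approximate unlearning* if, for all $\mathcal S$ and $F$, the Rényi divergence of order $q>1$ between output models satisfies
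$$\mathrm D_q\big(\mathcal U(F,\mathcal A(\mathcal S))\,\|\,\mathcal U(\varnothing,\mathcal A(\mathcal S_r))\big)\le\varepsilon .$$
It achieves *exact unlearning* if these two models have the same law.

**Definition 2 (utility).** Let $\hat\theta$ be the unlearned model and $\mathcal D$ the test distribution. Following Allouah et al. (2025), set

$$\mathcal L_{\rm ID}=\mathbb E_{\mathcal S\sim\mathcal D^n}\max_{|F|\le f}\mathbb E\,\delta_{\mathcal D}(\hat\theta),\qquad \mathcal L_{\rm OOD}=\mathbb E_{\mathcal S_r\sim\mathcal D^{n-f}}\sup_{|\mathcal S_f|\le f}\mathbb E\,\delta_{\mathcal D}(\hat\theta).$$

In the second objective, arbitrary points $\mathcal S_f$ are added before training and then deleted. The inner expectations are over the algorithm's coins. A request may therefore depend on the data but not on the coins, as in Ullah and Arora (2023) and Regehr et al. (2026).

A *step* is one evaluation of a sample gradient, one projection, or one vector operation. Each is charged $O(d)$ time. Arithmetic is exact, except in Section 5, where we count stored bits.

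## 3 Exact Unlearning via Multilevel Training

We compute *anchors* $x_0,\dots,x_K$, where $x_j$ has error of order $4^{-j}$. The gradient at $x_k$ is estimated through the identity $\nabla\ell(x_k;z)=\sum_{j\le k}D_j(z)$, where

$$D_0(z)=\nabla\ell(x_0;z),\qquad D_j(z)=\nabla\ell(x_j;z)-\nabla\ell(x_{j-1};z)\quad(j\ge1).$$

The variance of $D_j$ is of order $4^{-j}$, so about $4^{k-j}$ samples of it suffice. Consequently $x_j$ *depends on* about $4^j$ samples and *is used in* about $4^{K-j}$ gradient evaluations. A request changes $x_j$ with probability about $4^jf/n$. The expected repair cost at each level is then about $4^Kf/n$, which is the fraction $f/n$ of the training cost.

**Notation.** The inputs are an initial model $\theta_0\in\Theta$, positive numbers $\alpha,\sigma^2,\Delta$, an integer $r\ge1$, and a threshold $\bar n\ge\max\{n,\kappa\}$. We assume $\sigma^2\ge L\alpha$, enlarging $\sigma^2$ if needed. The same inputs are used when $\mathcal A$ is run on $\mathcal S_r$. Put

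$$m=\frac{\sigma^2}{\mu\alpha},\qquad K=1+\Big\lfloor\log_4\frac m\kappa\Big\rfloor,\qquad \eta=\frac1{128L},\qquad b=\lceil2^{13}\kappa\rceil,$$

$$t_0=\lceil128\kappa\ln\kappa\rceil,\qquad\tau=\Big\lceil\kappa\ln\Big(1+\frac{\mu^2\Delta}{\sigma^2}\Big)\Big\rceil,\qquad N_{k,j}=b\,(j+1)^2\,4^{k-j}.$$

Let $c_k$ be the largest $j\in\{0,\dots,k\}$ with $N_{k,j}\ge\bar n$, and let $c_k=-1$ if there is none. A *slot* is a place in the computation that uses one random sample. Slots hold independent uniform indices into the dataset.

> **Algorithm 1: Multilevel Training**
>
> 1. *Pilots.* Draw $r$ slots. For each distinct index $i$ among them, run $\tau$ iterations of $y\leftarrow\Pi(y-\frac1L\nabla\ell(y;z_i))$ from $\theta_0$. List the results in order of first appearance.
> 2. *Warm-up.* From the head of the list, run $t_0+b$ iterations of $y\leftarrow\Pi(y-\eta\nabla\ell(y;z))$, each with a new slot $z$. Let $x_0$ be the average of the last $b$ iterates.
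> 3. For $k=0,\dots,K-1$:
>    - Set $G_k=\nabla\mathcal L_{\mathcal S}(x_{c_k})$ if $c_k\ge0$, and $G_k=0$ otherwise.
>    - For $c_k<j\le k$, draw a batch $B_{k,j}$ of $N_{k,j}$ new slots. Set $H_k=\sum_{c_k<j\le k}N_{k,j}^{-1}\sum_{z\in B_{k,j}}D_j(z)$ and $g_k=G_k+H_k$.
>    - *Epoch $k$.* From $y=x_k$, run $b$ iterations of $y\leftarrow\Pi\big(y-\eta[\nabla\ell(y;z)-\nabla\ell(x_k;z)+g_k]\big)$, each with a new slot $z$. Let $x_{k+1}$ be the average of the $b$ new iterates.
> 4. Return $x_K$. Store the pilot list, the slot indices, the anchors, and all $G_k,H_k$.

**Proposition 1.** *Suppose the slots of Algorithm 1 are i.i.d. from a distribution $P$, and $G_k=\nabla\mathcal L_P(x_{c_k})$ whenever $c_k\ge0$. Then*
$$\mathbb E\,\delta_P(x_K)\le\alpha\max\Big\{\frac{\mathcal E(P)}{\sigma^2},\frac{\|\theta_0-\theta^\star_P\|^2}{\Delta}\Big\}.$$

To unlearn, we refill the affected slots and recompute only what depends on them.

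> **Algorithm 2: Unlearning via Resampling and Repair**
>
> 1. Discard the pilots whose index is in $F$. If none remains, run one pilot on a uniform retained index.
> 2. Call a non-pilot slot *hit* if its index is in $F$. Refill each hit slot with an independent uniform retained index.
> 3. If the head pilot was discarded or a warm-up slot is hit, rerun the warm-up and mark $x_0$ *dirty*.
> 4. For $k=0,\dots,K-1$, skipping stages with nothing to do:
>    - (a) If $c_k\ge0$ and $x_{c_k}$ is dirty, recompute $G_k$ on $\mathcal S_r$. If $c_k\ge0$ and $x_{c_k}$ is not dirty, set $G_k\leftarrow\big(nG_k-\sum_{i\in F}\nabla\ell(x_{c_k};z_i)\big)/(n-f)$.
>    - (b) For each summand $D_j(z)/N_{k,j}$ of $H_k$ whose slot is hit or whose anchor $x_j$ is dirty, subtract its old value and add its new one. The old value is recomputed from the old sample and the old anchors.
>    - (c) If $x_k$ is dirty, or (a) or (b) made an update, or a slot of epoch $k$ is hit, rerun epoch $k$ and mark $x_{k+1}$ dirty.
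> 5. Erase the old anchors and return $x_K$. (An empty request returns the trained model.)

**Theorem 1.** *Let $\mathcal S\in\mathcal Z^n$ be arbitrary, and let $F$ be any request of size $1\le f<n$. Put $\rho=f/n$ and $\lambda=\min\{1,\rho\kappa\ln(e\kappa)\}$. Algorithms 1 and 2 have the following properties.*

1. *They achieve exact unlearning. If $r=1$, the whole updated state has the law of the state of $\mathcal A(\mathcal S_r)$.*
2. *The unlearned model satisfies*
$$\mathbb E\,\delta_{\mathcal S_r}(\hat\theta)\le\alpha\max\Big\{\frac{\mathcal E(\mathcal S_r)}{\sigma^2},\frac{\|\theta_0-\theta^\star_{\mathcal S_r}\|^2}{\Delta}\Big\}.$$
3. *With absolute implied constants, the numbers of steps are*
$$\text{Training:}\quad O\Big(\bar n\ln\Big(1+\frac m{\bar n}\Big)+\kappa\ln(e\kappa)+\min\{r,n\}\,\tau\Big),$$
$$\text{Unlearning, in expectation:}\quad O\Big(\bar n\ln\Big(1+\lambda\ln^3\!\Big(\frac e\lambda\Big)\frac m{\bar n}\Big)+\lambda\kappa\ln(e\kappa)+\rho^r\tau\Big).$$
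*Reading the request takes $O(f)$ further index operations.*
4. *The state consists of $O(r+K)$ vectors and one index per slot.*

To obtain (2), treat $L$ and $\mu$ as constants, let $f\le n/2$, and let $\Delta\ge\|\theta_0-\theta^\star_{\mathcal S_r}\|^2$. Choose

$$\bar n=\max\{n,\kappa\},\qquad r=1+\lceil\log_2\tau\rceil.\tag{3}$$

Then $\lambda\asymp\rho$ and $\rho^r\tau\le\rho$, so the initialization error $\Delta$ disappears from the unlearning time, as it does in (1). Taking $\sigma^2=\mathcal E(\mathcal S_r)+L\alpha$ gives (2), because the term $L\alpha$ contributes only $O(1)$ steps.

The proof of (1) assumes $\varepsilon\le d$, and $\log^3(en/f)/n=O(1)$. Hence the order of (2) never exceeds that of (1), however small $\alpha$ is. When $\mathcal E(\mathcal S_r)\asymp1$ and $\alpha\asymp1/n$, the two bounds are $fd\log^3(en/f)$ and $nd\log(1+df/\varepsilon)$.

No robust aggregation is needed, because the work done by Algorithm 2 depends only on indices. An attacker who controls the values of the forgotten samples affects neither the number of steps nor the unlearned model. With $r=1$, part 1 lets the theorem be applied repeatedly to any sequence of requests that is independent of the coins. The proofs for this section are in Appendices B and C.

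## 4 Population Risk for In- and Out-of-distribution Unlearning

One algorithm serves both objectives of Definition 2.

**Corollary 1.** *Let $\Theta=\mathbb R^d$ and $f\le n/2$, and choose $\bar n,r$ as in (3).*

1. *Out-of-distribution. Suppose $\mathcal E(\mathcal D)\le\sigma^2$, $\mathbb E\,\mathcal E(\mathcal S_r)\le\sigma^2$ and $\mathbb E\|\theta_0-\theta^\star_{\mathcal S_r}\|^2\le\Delta$. Then*
$$\mathcal L_{\rm OOD}\le4\kappa\alpha+\frac{\kappa\sigma^2}{\mu(n-f)}.$$
2. *In-distribution. Suppose $\ell(\cdot;z)=\phi(\cdot;z)+\psi$, where $\phi(\cdot;z)$ is differentiable and $R$-Lipschitz with $R\le\sigma$. Suppose also that $\mathbb E\max_{|F|\le f}\|\theta_0-\theta^\star_{\mathcal S_r}\|^2\le\Delta$. Then*
$$\mathcal L_{\rm ID}\le4\kappa\alpha+\frac{\kappa R^2}{\mu}\Big(\frac2n+\frac{8f^2}{n^2}\Big).$$

*Treating $L,\mu,\sigma$ as constants, training takes $O(1/\alpha+\tau\log(2\tau))$ steps. Unlearning $f$ samples takes $O\big(\frac f{n\alpha}\log^3\frac{en}f\big)$ steps in expectation.*

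The risk is thus $O(\alpha)$ under the same conditions as in Allouah et al. (2025): $n-f=\Omega(1/\alpha)$, and in addition $f=O(n\sqrt\alpha)$ in the in-distribution case. Table 1 compares the costs.

| Method | Guarantee | Forget data | Unlearning steps |
|---|---|---|---|
| Retraining by SGD | exact | arbitrary | $\widetilde O(1/\alpha)$ |
| Allouah et al. (2025) | approximate | arbitrary, $f=O(n/\kappa)$ | $O\big(n\log(1+\frac{df}{n\alpha})\big)$ |
| Van Waerebeke et al. (2026) | approximate | Lipschitz loss | $\widetilde O\big(\frac{df^2}{n^2\alpha}\big)$ |
| **Corollary 1** | exact | arbitrary | $O\big(\frac f{n\alpha}\log^3\frac{en}f\big)$ |
| **Lower bound, Theorem 2** | approximate | i.i.d. | $\widetilde\Omega\big(\frac f{n\alpha}\big)-1$ |

*Table 1: Cost of unlearning $f\le n/2$ samples at risk $\alpha\ge1/n$, with the unlearning budget and the regularity constants fixed. The lower bound assumes high dimension and $\widetilde O(d)$ bits of state.*

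A variant that samples without replacement handles losses that are not strongly convex.

**Corollary 2.** *Let $\Theta$ have diameter at most $1$. Let each loss be convex and $1$-smooth on $\mathbb R^d$, with gradient norm at most $1$ on $\Theta$. There is an absolute constant $C$ such that the following holds for $C/\sqrt n\le\alpha\le1$. Some pair $(\mathcal U,\mathcal A)$ unlearns any $f\le n/2$ samples exactly, state included, with $O(1/\alpha^2)$ training steps and $\widetilde O(f/(n\alpha^3))$ expected unlearning steps. For $\mathcal S\sim\mathcal D^n$ and any fixed such request, its expected excess population risk is at most $2\alpha$.*

For one deletion, Ullah and Arora (2023) obtain risk $\widetilde O(1/\sqrt n+\sqrt d/T)$ with $\widetilde O(T)$ gradient evaluations. Since $1/(n\alpha^3)=O(1/\alpha)$ in our range, Corollary 2 removes the factor $\sqrt d$. At the optimal risk $O(1/\sqrt n)$, the cost drops from $\widetilde O(\min\{\sqrt{dn},n\})$ to $\widetilde O(\sqrt n)$. The proofs for this section are in Appendix D.

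## 5 Limits on Deletion Capacity via Fingerprinting

A lower bound on data access must restrict memory, since training could otherwise store the answer to every request. We use the following model.

**Definition 3 ($s$-bit scheme).** Training and unlearning share coins $\omega$, which are independent of the data and free to store. Training computes an arbitrary function $M=M(\mathcal S,\omega)\in\{0,1\}^s$. Unlearning receives only $(M,\omega,F)$. It may adaptively *query* indices, retained or forgotten, and a query of $i$ reveals $z_i$. All other computation is free.

The hard instance is mean estimation, with $\mathcal Z=\{\pm d^{-1/2}\}^d$ and $\ell(\theta;z)=\frac12\|\theta-z\|^2$.

**Theorem 2.** *Let $1\le f<n$, $\alpha\ge1/n$, $\varepsilon\ge0$ and $d\ge2^{15}\alpha n^2(1+\varepsilon/f)$. Consider an $s$-bit scheme that achieves $(q,\varepsilon)$-approximate unlearning for this instance. Suppose that for every $\mathcal D$ and every fixed request of size $f$, with $\mathcal S\sim\mathcal D^n$, it has expected excess population risk at most $\alpha$ and makes at most $T$ queries in expectation. Then*
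$$(T+1)\Big(1+\frac sd\Big)\ln(n+1)\ \ge\ 10^{-6}\,\frac f{n\alpha}.$$

The hypothesis involves only fixed requests and i.i.d. forget data, so the bound applies to adversarial settings as well. Some condition on $d$ is necessary when $\varepsilon>0$: in low dimension, differentially private training can ignore requests altogether. In high dimension, the bound is attained.

**Corollary 3.** *Let $\Theta$ be the unit ball. Consider the class of $1$-strongly convex, $L$-smooth losses with gradient norm at most $2$ on $\Theta$, where $L\ge1$ is a constant. For a sufficiently large constant $C$, let*
$$C/n\le\alpha\le1,\qquad1\le f\le n/2,\qquad d\ge2^{15}\alpha n^2(1+\varepsilon),\qquad s=\lceil Cd\ln^3(nd)\rceil.$$
*Let $T^\star$ be the worst case over this class of the least expected number of queries of an $s$-bit scheme with the unlearning and utility guarantees of Theorem 2. Then, up to factors polylogarithmic in $nd$,*
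$$1+T^\star=\widetilde\Theta\Big(1+\frac f{n\alpha}\Big).$$

In this regime, a budget of $T\ge1$ queries at unlearning time supports $\widetilde\Theta(\min\{n,n\alpha T\})$ deletions. This number does not depend on $\varepsilon$, so approximate unlearning has at most a polylogarithmic advantage over exact unlearning. The budget here covers unlearning only, whereas the tables of Allouah et al. (2025) also charge for training. The proofs for this section are in Appendix E.

## 6 Conclusion

For smooth strongly convex losses of bounded condition number, a fraction $\rho$ of the data can be unlearned exactly at a fraction $O(\rho\log^3(e/\rho))$ of the cost of stochastic training. This holds in every dimension and for arbitrary forget data. It is optimal up to logarithmic factors in high dimension with near-linear memory.

Several questions remain. Our guarantees do not cover requests chosen after inspecting the trained model. We do not know whether the extra factor $\kappa$ in the unlearning cost is necessary. The optimal cost of approximate unlearning in low dimension is also open.

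## Appendix Organization

Appendix A collects the standard facts we use. The accuracy of Algorithm 1 is proved in Appendix B, and Theorem 1 in Appendix C. Appendix D treats population risk, and Appendix E the lower bound.

## A Standard Facts

**Convexity** (Nesterov, 2018, Section 2.1). If $h$ is convex and $L$-smooth on $\mathbb R^d$, then
$$\|\nabla h(x)-\nabla h(y)\|^2\le2L\big(h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big).\tag{4}$$
If $h$ is also $\mu$-strongly convex, the map $x\mapsto x-\nabla h(x)/L$ is $(1-1/\kappa)$-Lipschitz.

**Sub-Gaussian variables.** A random vector $X$ is *$v$-sub-Gaussian* if $\mathbb Ee^{\langle a,X\rangle}\le e^{v\|a\|^2/2}$ for all $a$. A scalar such $X$ satisfies
$$\mathbb E\,e^{X^2/(4v)}\le\sqrt2.\tag{5}$$
For a vector such $X$ and an event $E$ of positive probability,
$$\|\mathbb E[X\mid E]\|^2\le2v\ln(1/\Pr(E)).\tag{6}$$
To see (6), let $y=\mathbb E[X\mid E]$. Jensen's inequality gives $e^{\langle a,y\rangle}\le e^{v\|a\|^2/2}/\Pr(E)$, and we take $a=y/v$.

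**Change of measure.** The Donsker–Varadhan inequality states that $\mathbb E_Ph\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^h$. Also, $\mathrm{KL}\le\mathrm D_q$ for $q>1$.

**Vector Bernstein inequality** (Pinelis, 1994, Section 3). Independent, centered, bounded random vectors $X_j$ in a Euclidean space satisfy, for $\gamma>0$,
$$\mathbb E\cosh\Big(\gamma\Big\|\sum_jX_j\Big\|\Big)\le\prod_j\Big(1+\mathbb E\big[e^{\gamma\|X_j\|}-1-\gamma\|X_j\|\big]\Big).$$
Since $e^a-1-a\le a^2$ on $[0,1]$, if $\gamma\|X_j\|\le1$ for all $j$ then
$$\mathbb E\cosh\Big(\gamma\Big\|\sum_jX_j\Big\|\Big)\le\exp\Big(\gamma^2\sum_j\mathbb E\|X_j\|^2\Big).\tag{7}$$

## B Proof of Proposition 1

Algorithm 1 is unchanged when $\alpha,\sigma^2,\Delta$ are multiplied by a common factor. It therefore suffices to prove $\mathbb E\,\delta_P(x_K)\le\alpha$ under the assumptions $\mathcal E(P)\le\sigma^2$ and $\|\theta_0-\theta_P^\star\|^2\le\Delta$.

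We drop the subscript $P$ and write $\operatorname{Var}(v)=\mathbb E\|v-\mathbb Ev\|^2$. Let $\delta^\circ(y)=\delta(y)-\langle\nabla\mathcal L(\theta^\star),y-\theta^\star\rangle$. For $y\in\Theta$, strong convexity, optimality of $\theta^\star$ and smoothness give
$$\tfrac\mu2\|y-\theta^\star\|^2\le\delta^\circ(y)\le\min\big\{\delta(y),\tfrac L2\|y-\theta^\star\|^2\big\}.$$
By (4), $\mathbb E_z\|\nabla\ell(y;z)-\nabla\ell(\theta^\star;z)\|^2\le2L\delta^\circ(y)$. Hence, for $x,y\in\Theta$,
$$\operatorname{Var}\big(\nabla\ell(y;z)\big)\le4L\delta^\circ(y)+2\sigma^2,\qquad\operatorname{Var}\big(\nabla\ell(y;z)-\nabla\ell(x;z)\big)\le4L\big(\delta(y)+\delta(x)\big).\tag{8}$$

**Lemma 1 (one step).** *Let $y\in\Theta$, let $v$ be a random vector with $\mathbb Ev=\nabla\mathcal L(y)+\xi$, and let $y^+=\Pi(y-\eta v)$. Then*
$$\mathbb E\,\delta(y^+)+\frac1\eta\mathbb E\|y^+-\theta^\star\|^2\le\frac{1-\eta\mu}\eta\|y-\theta^\star\|^2+2\eta\operatorname{Var}(v)+\frac{2\|\xi\|^2}\mu.$$

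*Proof.* Smoothness and strong convexity give
$$\delta(y^+)\le\langle\nabla\mathcal L(y),y^+-\theta^\star\rangle-\tfrac\mu2\|y-\theta^\star\|^2+\tfrac L2\|y^+-y\|^2.$$
The projection satisfies
$$2\eta\langle v,y^+-\theta^\star\rangle\le\|y-\theta^\star\|^2-\|y^+-\theta^\star\|^2-\|y^+-y\|^2.$$
Put $\zeta=v-\mathbb Ev$. Since $\eta\le1/L$, these combine to
$$\delta(y^+)\le\frac{(1-\eta\mu)\|y-\theta^\star\|^2-\|y^+-\theta^\star\|^2}{2\eta}-\langle\zeta+\xi,y^+-\theta^\star\rangle.$$
The point $\bar y=\Pi(y-\eta\mathbb Ev)$ is deterministic, and $\|y^+-\bar y\|\le\eta\|\zeta\|$. Thus
$$-\mathbb E\langle\zeta,y^+-\theta^\star\rangle=-\mathbb E\langle\zeta,y^+-\bar y\rangle\le\eta\operatorname{Var}(v).$$
Moreover,
$$-\langle\xi,y^+-\theta^\star\rangle\le\frac{\|\xi\|^2}\mu+\frac\mu4\|y^+-\theta^\star\|^2\le\frac{\|\xi\|^2}\mu+\frac{\delta(y^+)}2.$$
Take expectations, move the last term to the left, and multiply by two. ∎

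**Lemma 2 (pilot and warm-up).** $\mathbb E\,\delta(x_0)\le\sigma^2/L$.

*Proof.* We have $\theta^\star=\Pi(\theta^\star-\nabla\mathcal L(\theta^\star)/L)$. So one pilot iteration on a sample $z$ satisfies
$$\|y^+-\theta^\star\|\le\big(1-\tfrac1\kappa\big)\|y-\theta^\star\|+\tfrac1L\|\nabla\ell(\theta^\star;z)-\nabla\mathcal L(\theta^\star)\|.$$
The choice of $\tau$ gives $e^{-\tau/\kappa}\sqrt\Delta\le\sigma/\mu$. The head pilot $y_0$ therefore satisfies
$$\|y_0-\theta^\star\|\le\frac{\sigma+\|\nabla\ell(\theta^\star;z)-\nabla\mathcal L(\theta^\star)\|}\mu,\qquad\text{so}\qquad\mathbb E\|y_0-\theta^\star\|^2\le\frac{4\sigma^2}{\mu^2}.$$

Let $y_t$ be the warm-up iterates, and put $a_t=\mathbb E\|y_t-\theta^\star\|^2/\eta$. Lemma 1 and (8), with $8\eta L=1/16$, give
$$\mathbb E\,\delta(y_{t+1})+a_{t+1}\le(1-\eta\mu)a_t+\tfrac1{16}\mathbb E\,\delta^\circ(y_t)+4\eta\sigma^2.\tag{9}$$
Thus $\Phi_t=a_t+\mathbb E\,\delta^\circ(y_t)$ obeys $\Phi_{t+1}\le(1-\eta\mu)\Phi_t+4\eta\sigma^2$. We have $\Phi_0\le129L\cdot4\sigma^2/\mu^2$ and $(1-\eta\mu)^{t_0}\le1/\kappa$, so $\Phi_{t_0}\le520\sigma^2/\mu$. Summing (9) over $t_0\le t<t_0+b$ gives
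$$\frac{15}{16}\sum_{t=t_0+1}^{t_0+b}\mathbb E\,\delta(y_t)\le\Phi_{t_0}+4b\eta\sigma^2.$$
By convexity, $\mathbb E\,\delta(x_0)\le\frac{16}{15}\big(\frac{520}{2^{13}}+\frac1{32}\big)\frac{\sigma^2}L\le\frac{\sigma^2}L$. ∎

**Lemma 3 (one epoch).** *Conditionally on everything before epoch $k$,*
$$\mathbb E\,\delta(x_{k+1})\le\tfrac18\delta(x_k)+\tfrac3\mu\|g_k-\nabla\mathcal L(x_k)\|^2.$$

*Proof.* Let $y_0=x_k,y_1,\dots,y_b$ be the iterates. Every update direction has bias $\xi=g_k-\nabla\mathcal L(x_k)$, and (8) bounds its variance. Summing Lemma 1 gives
$$\sum_{t=1}^b\mathbb E\,\delta(y_t)\le\frac{\|x_k-\theta^\star\|^2}\eta+\frac1{16}\sum_{t=0}^{b-1}\big(\mathbb E\,\delta(y_t)+\delta(x_k)\big)+\frac{2b\|\xi\|^2}\mu.$$
The first term on the right is at most $256\kappa\,\delta(x_k)\le\frac b{32}\delta(x_k)$. Rearranging and using convexity,
$$\mathbb E\,\delta(x_{k+1})\le\frac{16}{15}\Big[\Big(\frac1{32}+\frac{b+1}{16b}\Big)\delta(x_k)+\frac{2\|\xi\|^2}\mu\Big]\le\frac{\delta(x_k)}8+\frac{3\|\xi\|^2}\mu.\qquad∎$$

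*Proof of Proposition 1.* We show by induction that $\mathbb E\,\delta(x_k)\le4^{-k}\sigma^2/L$. For use in Appendix E, we allow $g_k$ to be perturbed, before epoch $k$, by any vector of squared norm at most
$$4^{-K}\sigma^2/(64\kappa).\tag{10}$$

Lemma 2 is the base case. Suppose the claim holds up to $k$. For $j\le k$, (8) shows that the variance of $D_j(z)$ over a new sample $z$ has expectation at most $20\cdot4^{-j}\sigma^2$.

The batches $B_{k,j}$ are independent of each other and of $x_0,\dots,x_k$. Given these anchors, the mean of $G_k+H_k$ telescopes to $\nabla\mathcal L(x_k)$. Hence
$$\mathbb E\|G_k+H_k-\nabla\mathcal L(x_k)\|^2\le\sum_{j=0}^k\frac{20\cdot4^{-j}\sigma^2}{b(j+1)^24^{k-j}}\le\frac{33\cdot4^{-k}\sigma^2}b.$$
Lemma 3 and (10) now give
$$\mathbb E\,\delta(x_{k+1})\le\Big(\frac18+\frac{6\cdot33}{2^{13}}+\frac6{64}\Big)\frac{4^{-k}\sigma^2}L\le\frac{4^{-(k+1)}\sigma^2}L.$$
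Finally, $4^K>m/\kappa=\sigma^2/(L\alpha)$, so $\mathbb E\,\delta(x_K)\le\alpha$. ∎

## C Proof of Theorem 1

**Lemma 4.** *For $0<\lambda\le1$ and $m,\bar n>0$,*
$$\sum_{j\ge0}\min\{1,\lambda4^j\}\,\min\{\bar n,\,m(j+1)^24^{-j}\}=O\Big(\bar n\ln\Big(1+\lambda\ln^3\!\Big(\frac e\lambda\Big)\frac m{\bar n}\Big)\Big).$$

*Proof.* Let $J=\lceil\log_4(1/\lambda)\rceil$ and $X=\lambda(J+1)^3m$. The terms with $j\le J$ sum to at most $\sum_{j\le J}\lambda m(j+1)^2\le X$. They also sum to at most $\bar n\sum_{j\le J}\lambda4^j\le6\bar n$.

The term with $j=J+i$, $i\ge1$, is at most
$$\min\{\bar n,X(i+1)^24^{-i}\}\le\min\{\bar n,3X2^{-i}\}.$$
The total is therefore $O(X)$ if $X\le\bar n$, and $O(\bar n(1+\ln(X/\bar n)))$ otherwise. Both are $O(\bar n\ln(1+X/\bar n))$. Since $J+1\le2\ln(e/\lambda)$, the claim follows. ∎

*Proof of Theorem 1.*

**Unlearning analysis.** After line 2 of Algorithm 2, a non-pilot slot holds any given retained index with probability $\frac1n+\frac fn\cdot\frac1{n-f}=\frac1{n-f}$. The slots remain independent.

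The index of the head pilot is the first of $r$ independent uniform draws that avoids $F$, or a fresh retained index if none does. It is therefore uniform on the retained indices, and independent of the other slots.

We claim that Algorithm 2 computes exactly the anchors and sums that Algorithm 1 computes on $\mathcal S_r$ from these indices. This holds for $x_0$, which is recomputed whenever one of its inputs changes. Suppose it holds for $x_0,\dots,x_k$.

- Line 4(a) produces the correct $G_k$ in both cases.
- By line 4(c), every anchor after a dirty anchor is dirty. So if $x_j$ is not dirty, both anchors in $D_j$ are unchanged. Line 4(b) therefore replaces every summand of $H_k$ that may have changed.
- Epoch $k$ is rerun whenever one of its inputs may have changed, so $x_{k+1}$ is correct.

This proves the claim, and the output has the law of $\mathcal A(\mathcal S_r)$. When $r=1$ there are no spare pilots, so the argument covers the whole state.

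**Utility analysis.** Apply Proposition 1 with $P$ the empirical distribution of $\mathcal S_r$.

**Complexity analysis.** Let $w_j=\min\{\bar n,N_{K-1,j}\}$ for $0\le j<K$. Since $4^{K-1}\le m/\kappa$ and $\bar n\ge\kappa$,
$$w_j=O\big(\min\{\bar n,m(j+1)^24^{-j}\}\big),\qquad b=O(w_j).\tag{11}$$

Assign to *level $j$* all summands $D_j(z)$ of the sums $H_k$, and the $n$ summands of any $G_k$ with $c_k=j$. The batches $B_{k,j}$ that are actually drawn have sizes at most $w_j$, and these sizes grow by a factor of four with $k$. They contribute at most $\frac43w_j$ summands.

Next, $N_{k+1,j+1}>N_{k,j}$, so $c_{k+1}>c_k$ whenever $c_k\ge0$. Thus at most one $k$ has $c_k=j$, and in that case $w_j=\bar n\ge n$. Level $j$ therefore has at most $3w_j$ summands.

Training takes $O(\min\{r,n\}\tau+t_0+b+\sum_jw_j)$ steps. Lemma 4 with $\lambda=1$ gives the stated bound.

For unlearning, we first bound the probability that $x_k$ is dirty. Put
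$$m_k=1+t_0+(k+1)b+\sum_{k'<k}\sum_{j\le k'}N_{k',j}=O\big(\kappa\ln(e\kappa)\,4^k\big).$$
Suppose $c_{k'}=-1$ for all $k'<k$. Then $x_k$ is dirty only if one of $m_k$ specified slots held an index in $F$, which has probability at most $\rho m_k$. Otherwise $m_k\ge\bar n\ge n$, so $\rho m_k\ge1$ and the same bound is trivial. In both cases,
$$\Pr(x_k\text{ is dirty})=O(p_k),\qquad p_k:=\min\{1,\lambda4^k\}\ge\rho.$$

We now add up the expected costs.

- A summand of level $j$ is touched only if $x_j$ is dirty or its sample is forgotten. The expected number touched is $O((p_j+\rho)w_j)=O(p_jw_j)$, and each takes $O(1)$ steps.
- Epoch $j$ is rerun with probability $O(p_{j+1})=O(p_j)$, at cost $O(b)=O(w_j)$.
- The warm-up is rerun with probability $O(\lambda)$, at cost $O(\kappa\ln(e\kappa))$.
- A new pilot is run with probability $\rho^r$, at cost $O(\tau)$.

By (11) and Lemma 4, their sum is the stated bound.

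A table from indices to slots and pilots locates the affected entries with $O(f)$ lookups and $O(1)$ work per hit slot. Uniform retained indices are drawn from an array of live indices, which supports deletion by swapping. The stored vectors are at most $r$ pilots, $K+1$ anchors and $2K$ sums. ∎

## D Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Since $\Theta=\mathbb R^d$, smoothness and strong convexity give
$$\delta_{\mathcal D}(\hat\theta)\le L\|\hat\theta-\theta^\star_{\mathcal S_r}\|^2+L\|\theta^\star_{\mathcal S_r}-\theta^\star_{\mathcal D}\|^2\le2\kappa\,\delta_{\mathcal S_r}(\hat\theta)+L\|\theta^\star_{\mathcal S_r}-\theta^\star_{\mathcal D}\|^2.$$
In the Lipschitz case, $\psi$ cancels from the variance, so $\mathcal E(P)\le R^2\le\sigma^2$ for every $P$. Bound the maximum in part 2 of Theorem 1 by a sum. In both cases, the first term then contributes at most $4\kappa\alpha$.

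For the second term we use Lemmas 1 and 2 of Allouah et al. (2025). The first states that $\mathbb E\|\theta^\star_{\mathcal S'}-\theta^\star_{\mathcal D}\|^2\le\mathcal E(\mathcal D)/(\mu^2k)$ for $\mathcal S'\sim\mathcal D^k$. With $k=n-f$, this proves part 1. The second states that $\|\theta^\star_{\mathcal S}-\theta^\star_{\mathcal S_r}\|\le2Rf/(\mu n)$ in the Lipschitz case. Together they give
$$\mathbb E\max_{|F|\le f}\|\theta^\star_{\mathcal S_r}-\theta^\star_{\mathcal D}\|^2\le\frac{2R^2}{\mu^2n}+\frac{8R^2f^2}{\mu^2n^2},$$
which proves part 2. The step counts follow from Theorem 1, the choice (3), and $\ln(1+x)\le x$. ∎

The *single-pass variant* takes $r=1$ and $\bar n=\infty$, so that every $c_k=-1$. It has $m_K=O(m+\kappa\ln(e\kappa))$ slots, which are filled uniformly without replacement. On a request, the slots holding forgotten indices, including the pilot slot, are refilled uniformly without replacement from the retained indices not in use.

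**Lemma 5.** *Suppose $m_K\le n-f$. The single-pass variant achieves exact unlearning, state included. It obeys the step bounds of Theorem 1, with $\bar n\ln(1+x/\bar n)$ read as $x$. If $\mathcal S_r\sim\mathcal D^{n-f}$, the unlearned model obeys Proposition 1 with $P=\mathcal D$.*

*Proof.* The condition $m_K\le n-f$ leaves enough unused indices for refilling. The final assignment is an injection from slots to retained indices, and its law is invariant under permutations of those indices. These permutations act transitively on injections, so the law is uniform.

The repair argument of Appendix C is unchanged. The cost analysis used only that each slot holds a forgotten index with probability $\rho$, which is still true. Finally, distinct entries of an i.i.d. sample, selected independently of their values, are i.i.d. from $\mathcal D$. ∎

*Proof of Corollary 2.* Fix $\theta_0\in\Theta$ and add $\frac\alpha2\|\theta-\theta_0\|^2$ to every loss. Apply Lemma 5 with $\mu=\alpha$, $L=1+\alpha$, $\sigma^2=3$ and $\Delta=1$. The gradient variance is at most $1$, and $\sigma^2\ge L\alpha$.

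We have $\kappa,\tau=O(1/\alpha)$ and $m,m_K=O(1/\alpha^2)$, so $m_K\le n/2$ when $C$ is large. The regularized excess risk is at most $\alpha$, and removing the regularizer adds at most $\alpha/2$. The expected number of unlearning steps is $\widetilde O(\rho\kappa m)=\widetilde O(f/(n\alpha^3))$. ∎

## E Proofs of Theorem 2 and Corollary 3

We include the short proof of the following known lemma.

**Lemma 6 (fingerprinting; Bun et al., 2017).** *Let $a$ be uniform on $[-1,1]$. Given $a$, let $w_1,\dots,w_n\in\{\pm1\}$ be i.i.d. with mean $a$. Every $h:\{\pm1\}^n\to\mathbb R$ satisfies*
$$\mathbb E\Big[(h(w)-a)\sum_i(w_i-a)\Big]+\mathbb E(h(w)-a)^2\ge\frac13.$$

*Proof.* Let $g(a)=\mathbb E[h(w)\mid a]$. Differentiating the likelihood shows that the first term equals $\mathbb E[(1-a^2)g'(a)]$. By integration by parts, this is $2\mathbb E[ag(a)]$. The second term equals $\mathbb Eh^2-2\mathbb E[ag(a)]+\frac13$. ∎

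*Proof of Theorem 2.* An accurate model must correlate with the sample, while an unlearned model cannot correlate much with the forgotten part. We show that with little memory and few queries, a random forget set carries its proportional share of the correlation.

**Setup.** Put
$$t=\lceil24(T+1)\rceil,\qquad\Lambda=\ln\big(2(n+1)^t\big),\qquad\nu=\lceil n/f\rceil\le2n/f.$$
Then $t\le\Lambda\le50(T+1)\ln(n+1)$. The theorem is immediate if $\alpha>1/48$. It is also immediate if $\Lambda>d$, because $d\ge2^{15}n\ge1/\alpha$. So assume $\alpha\le1/48$ and $\Lambda\le d$.

Let $\mathcal Q$ be the family of subsets of $[n]$ of size at most $t$. Then $|\mathcal Q|\le e^\Lambda/2$.

Draw $p$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Given $p$, draw $z_1,\dots,z_n$ i.i.d. from the product distribution on $\mathcal Z$ with mean $p$. Split $[n]$ into $f$ nonempty blocks $V_1,\dots,V_f$ of size at most $\nu$. Let $F=\{I_1,\dots,I_f\}$, where the $I_j$ are uniform in $V_j$, independent of each other and of $(p,\mathcal S,\omega)$.

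Write $e_i=z_i-p$ and $u=\hat\theta-p$. The utility assumption gives $\mathbb E\|u\|^2\le2\alpha$. Given $p$, all coordinates of the $e_i$ are independent, and they are $(1/d)$-sub-Gaussian by Hoeffding's lemma.

Let $Q$ be the set of queried indices, and let $\chi$ be the indicator of $|Q|\le t$. Markov's inequality gives $\Pr(\chi=0)\le1/24$.

**Step 1: the total correlation is large.** Apply Lemma 6 to each coordinate of $\sqrt d\,\chi\hat\theta$, conditioning on $\omega$, $F$ and the other coordinates of the data. Summing over coordinates gives
$$\mathbb E\Big\langle\chi\hat\theta-p,\sum_ie_i\Big\rangle\ge\frac13-\mathbb E\|\chi\hat\theta-p\|^2\ge\frac13-2\alpha-\frac1{24}.$$
Here we used $\chi\hat\theta-p=\chi u-(1-\chi)p$ and $\|p\|\le1$. Also, $\mathbb E|\langle p,\sum_ie_i\rangle|\le\sqrt{n/d}\le1/24$. Therefore
$$\mathbb E\Big[\chi\sum_{i=1}^n\langle u,e_i\rangle\Big]\ge\frac5{24}.\tag{12}$$

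**Step 2: forgotten samples contribute little.** Condition on $(p,F,\mathcal S_r)$. Consider the product of the law of $(z_i)_{i\in F}$ and the law of $\mathcal U(\varnothing,\mathcal A(\mathcal S_r))$. By Definition 1, the joint law of $((z_i)_{i\in F},\hat\theta)$ has KL divergence at most $\varepsilon$ from this product.

Let $\bar u=u/\|u\|$, with $\bar u=0$ if $u=0$. Under the product law, (5) gives $\mathbb E\exp\big(\frac d4\sum_{i\in F}\langle\bar u,e_i\rangle^2\big)\le2^{f/2}$. By change of measure, under the true law,
$$\mathbb E\sum_{i\in F}\langle\bar u,e_i\rangle^2\le\frac{4(\varepsilon+f)}d.$$
Remove the conditioning. Cauchy–Schwarz and the assumption on $d$ give
$$\nu\,\mathbb E\sum_{i\in F}|\langle u,e_i\rangle|\le\frac{2n}f\sqrt{\frac{8\alpha f(\varepsilon+f)}d}=\sqrt{\frac{32\alpha n^2(1+\varepsilon/f)}d}\le\frac1{24}.\tag{13}$$

**Step 3: queried samples contribute little.** For fixed $A\in\mathcal Q$, applying (5) to each coordinate gives $\mathbb E\exp\big(\frac d{4t}\|\sum_{i\in A}e_i\|^2\big)\le2^{d/2}$. Summing over $A$ and using Jensen's inequality,
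$$\mathbb E\max_{A\in\mathcal Q}\Big\|\sum_{i\in A}e_i\Big\|^2\le\frac{4t}d\Big(\Lambda+\frac d2\Big)\le6t\le6\Lambda.$$
By Cauchy–Schwarz,
$$\mathbb E\Big[\chi\sum_{i\in Q}\langle u,e_i\rangle\Big]\le\sqrt{12\alpha\Lambda}.\tag{14}$$

**Step 4: the state reveals little about unqueried samples.** For fixed $A\in\mathcal Q$, write $z_A=(z_i)_{i\in A}$. Define
$$y_i^A=\mathbb E[e_i\mid p,\omega,M,z_A]\quad(i\notin A),\qquad Y=\max_{A\in\mathcal Q}\sum_{i\notin A}\|y_i^A\|^2.$$
These are functions of $(p,\omega,\mathcal S)$ and do not depend on $F$.

Let $\pi_A$ be the conditional probability of the realized value of $M$, given $(p,\omega,z_A)$. Applying (6) to the concatenation of $(e_i)_{i\notin A}$ gives $\sum_{i\notin A}\|y_i^A\|^2\le\frac2d\ln(1/\pi_A)$. Since $M$ takes at most $2^s$ values, $\mathbb E[1/\pi_A]\le2^s$. By Jensen's inequality,
$$\mathbb EY\le\frac2d\ln\big(|\mathcal Q|2^s\big)\le2\Big(1+\frac sd\Big).\tag{15}$$

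The event $\{Q=A\}$, and the output on that event, are determined by $(\omega,F,M,z_A)$. Indeed, one can simulate the algorithm from this information and stop if it queries an index outside $A$. Since $F$ is independent of $(p,\omega,\mathcal S)$, we also have $\mathbb E[e_i\mid p,\omega,F,M,z_A]=y_i^A$. Conditioning separately for each $A$, and summing over $A\in\mathcal Q$, gives
$$\mathbb E\Big[\chi\sum_{i\notin Q}\langle u,e_i\rangle\Big]=\mathbb E\Big[\chi\sum_{i\notin Q}\langle u,y_i^Q\rangle\Big].\tag{16}$$
The same conditioning, with Jensen's inequality, gives
$$\mathbb E\Big[\chi\sum_{i\in F\setminus Q}|\langle u,y_i^Q\rangle|\Big]\le\mathbb E\sum_{i\in F}|\langle u,e_i\rangle|.\tag{17}$$

**Step 5: the forget set is representative.** Fix $(p,\omega,\mathcal S)$, so that only $F$ is random. If $Y=0$, all $y_i^A$ vanish and (18) below holds with $W=0$. Otherwise put $\gamma=\sqrt{\Lambda/(\nu Y)}$.

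Let $\bar y_i^A=y_i^A$ if $i\notin A$ and $\|y_i^A\|\le1/(2\nu\gamma)$, and let $\bar y_i^A=0$ otherwise. The vectors removed by this truncation satisfy
$$\sum_{i\notin A}\|y_i^A-\bar y_i^A\|\le2\nu\gamma Y=2\sqrt{\nu Y\Lambda}.$$
Define
$$X_j^A=\sum_{i\in V_j}\bar y_i^A-|V_j|\,\bar y^A_{I_j},\qquad W=\max_{A\in\mathcal Q}\Big\|\sum_{j=1}^fX_j^A\Big\|.$$
For each $A$, the $X_j^A$ are independent and centered. They satisfy $\|X_j^A\|\le1/\gamma$ and $\sum_j\mathbb E_F\|X_j^A\|^2\le\nu Y$. By (7),
$$\mathbb E_F\cosh(\gamma W)\le|\mathcal Q|\,e^{\gamma^2\nu Y}\le\tfrac12e^{2\Lambda}.$$
The function $x\mapsto\cosh(\gamma\sqrt x)$ is convex and at least $\frac12e^{\gamma\sqrt x}$. Hence $(\mathbb E_FW^2)^{1/2}\le2\Lambda/\gamma=2\sqrt{\nu Y\Lambda}$.

When $\chi=1$, we may take $A=Q$. This gives
$$\sum_{i\notin Q}\langle u,y_i^Q\rangle\le\|u\|\big(2\sqrt{\nu Y\Lambda}+W\big)+\nu\sum_{i\in F\setminus Q}|\langle u,y_i^Q\rangle|.\tag{18}$$
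Multiply by $\chi$ and take full expectations. Use (16) on the left. On the right, use Cauchy–Schwarz and (15) for the first term, and (17) and (13) for the second. The result is
$$\mathbb E\Big[\chi\sum_{i\notin Q}\langle u,e_i\rangle\Big]\le8\sqrt{\alpha\nu\Lambda(1+s/d)}+\frac1{24}.\tag{19}$$

**Combining the steps.** Inequalities (12), (14) and (19) give
$$\frac16\le\sqrt{12\alpha\Lambda}+8\sqrt{\alpha\nu\Lambda(1+s/d)}\le12\sqrt{\alpha\nu\Lambda(1+s/d)}.$$
Thus $\Lambda(1+s/d)\ge f/(10368\,n\alpha)$. The theorem follows from $\Lambda\le50(T+1)\ln(n+1)$. ∎

*Proof of Corollary 3.* The class contains the instance of Theorem 2, which gives the lower bound.

For the upper bound, use Lemma 5 with $\theta_0=0$, $\Delta=1$ and $\sigma^2=4L$. Then $m_K=O(1/\alpha)\le n/2$ and $K=O(\log n)$. The slot indices are independent of the data, so they are part of $\omega$. It remains to fit the rest of the state into $s$ bits.

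Round each $D_j(z)$ to the grid $h\mathbb Z^d$ before adding it to its batch sum, where $h=2^{-K}\sigma/(8K\sqrt{\kappa d})$. This changes $g_k$ by at most $Kh\sqrt d$ in norm, which (10) permits. The accuracy guarantee is therefore preserved.

Store only the at most $K^2$ batch sums, as integer vectors. Since $\|D_j(z)\|\le4$, their entries are polynomially bounded in $nd$. They occupy $O(d\log^3(nd))$ bits.

When a request arrives, first recover the old anchors by replaying the pilot, the warm-up and the epochs from the stored sums. This takes $O(\tau+t_0+(K+1)b)=O(\log n)$ queries. Then run the repair procedure on the integer sums.

The result is the same deterministic function of the final slot contents as in training, so unlearning remains exact. The expected number of queries is $O\big(\log n+\frac f{n\alpha}\log^3\frac{en}f\big)$. ∎
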